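\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}{Corollary}[thm]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\shc}{shc}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{The Optimal Concentration Bound for Data Encoding in Parameterized Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep encoding circuit drives the average encoded state of a data class towards the maximally mixed state. For $n$ qubits, $D$ layers and independent Gaussian features of variance at least $\sigma^2$, Li, Ye, Zhao and Wang bounded the R\'enyi-2 divergence between these two states by $\log(1+(2^n-1)\e^{-D\sigma^2})$. We prove that for $\sigma\ge 0.3$ the largest possible divergence is exactly $n\log(1+\e^{-D\sigma^2})$, for every width and depth and with arbitrary unitaries between the layers. In this range, entangling gates cannot improve on a product circuit at all. For every $\sigma>0$, the same formula gives the worst case to within $2.5\%$, and its relative error tends to zero as $D\sigma^2$ grows, uniformly in $n$. The main tool is a sharp nonlinear logarithmic Sobolev inequality of order $1<p\le2$ for the noise produced by averaging over the data.
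\end{abstract}

\section{Introduction}

A variational quantum classifier sees its input only through an encoding circuit. When there are many more features than qubits, the features are usually loaded as rotation angles, layer after layer, with entangling gates in between. Li, Ye, Zhao and Wang \cite{LYZW} identified a cost of this practice. For independent Gaussian features, their main theorem says that the average encoded state $\bar\rho$ and the maximally mixed state $\one$ satisfy
\begin{equation}\label{eq:old}
D_2(\bar\rho\|\one)\le\log\bigl(1+(2^n-1)\kappa\bigr),\qquad \kappa\equiv\e^{-D\sigma^2}.
\end{equation}
For a circuit of $R_y$ rotations without entangling gates, they obtained the much smaller bound $n\log(1+\kappa)$. The first bound becomes small at depth of order $n$, and the second at depth of order $\log n$. This leaves open how much a well-chosen entangling circuit can delay concentration.

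We determine the worst case over all entangling layers. Our results are the following.
\begin{itemize}
\item For $\sigma\ge0.3$, every circuit covered by Eq.~\eqref{eq:old} satisfies $D_2(\bar\rho\|\one)\le n\log(1+\kappa)$. This is attained for all $n$ and $D$. We also find the exact worst case for all R\'enyi orders in $(1,2]$.
\item For every $\sigma>0$, the divergence is at most $n\log(1+1.025\kappa)$, and it exceeds $n\log(1+\kappa)$ by at most $3n(1+D\sigma^2)^2\kappa^2$.
\item If $n\to\infty$ and $D\sigma^2-\ln n\to c$, the worst-case divergence converges to $\e^{-c}/\ln2$.
\end{itemize}

\paragraph{Related Work}
Wang, Tao and Wu \cite{WTW} extended Eq.~\eqref{eq:old} to arbitrary unitaries between the layers, with the same right-hand side. For noisy circuits, convergence at logarithmic depth goes back to \cite{ABIN}, and width-independent rates can be obtained from logarithmic Sobolev inequalities and hypercontractivity \cite{KT,King14,MFW,MF}. In particular, King's theorem \cite{King14}, applied to the semigroup of Lemma~\ref{lem:red} below, gives $D_2(\bar\rho\|\one)\le 2n\kappa/(1+\kappa)$. The order $n\kappa$ is therefore within reach of known methods, but this estimate is too large by a factor tending to $2\ln2$. Our contribution is the sharp value.

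The closest work concerns nonlinear logarithmic Sobolev inequalities. Polyanskiy and Samorodnitsky \cite{PS} found the sharp ones of every order $p$ on the classical hypercube. Beigi \cite{Beigi} proved the case $p=2$ for depolarizing noise on qubits and asked for sharp inequalities of other orders. His result was recently applied to bosonic systems \cite{BM}. We use it as an input. From it we obtain the sharp inequalities of order $1<p\le2$, in an explicit parameter range, for the anisotropic noise that arises in data encoding.

\subsection{Background}

\paragraph{Quantum Basics}
We write $X,Y,Z$ for the Pauli matrices, with a subscript for the qubit on which they act, and $\one=I/2^n$. The rotation gates are $R_P(x)=\e^{-ixP/2}$, and $U3(x_1,x_2,x_3)=R_Z(x_3)R_Y(x_2)R_Z(x_1)$.

\paragraph{Quantum Divergence}
With $\log=\log_2$, the Petz-R\'enyi divergence of order $\alpha>1$ from $\one$ is
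\[
D_\alpha(\rho\|\one)=n+\frac1{\alpha-1}\log\Tr\rho^\alpha .
\]
The entropy $S(\rho)$ and the relative entropy $S(\rho\|\rho')=\Tr\rho(\ln\rho-\ln\rho')$ are in nats.

\paragraph{Parameterized Quantum Circuit}
An \emph{encoding circuit} of width $n$ and depth $D$ maps $\bm x\in\mathbb R^{3nD}$ to the pure state $\rho(\bm x)$ with state vector
\[
W_DV_D\cdots W_1V_1|0\rangle^{\otimes n},\qquad V_d=\bigotimes_{j=1}^nU3(x_{j,d,1},x_{j,d,2},x_{j,d,3}).
\]
The $W_d$ are arbitrary $n$-qubit unitaries that do not depend on $\bm x$. We call the data \emph{$\sigma$-IGD} if its entries have independent Gaussian distributions with arbitrary means and variances at least $\sigma^2$. We put $\bar\rho=\mathbb E[\rho(\bm x)]$. This setting contains that of \cite[Theorem 2]{LYZW}.

\section{Main Results}

\subsection{A Warm-up Case}

We begin with the circuit that will turn out to be extremal. For $s\ge0$, let
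\[
\pi_s=\Bigl(\frac{I+\e^{-s}Z}{2}\Bigr)^{\otimes n}.
\]

\begin{prop}\label{prop:warm}
Suppose that all means are $0$, all variances equal $\sigma^2$, and every $W_d$ is diagonal, for instance a product of CZ gates. Then $\bar\rho=\pi_{D\sigma^2/2}$ and $D_2(\bar\rho\|\one)=n\log(1+\kappa)$.
\end{prop}

\begin{proof}
Each averaged $U3$ gate fixes $I$ and multiplies $Z$ by $\e^{-\sigma^2/2}$. The average state stays diagonal, so the $W_d$ leave it unchanged.
\end{proof}

\subsection{General Case}

\begin{thm}\label{thm:main}
\textbf{(Optimal Data Encoding Concentration)}
Let $\sigma\ge0.3$. For every encoding circuit, all $\sigma$-IGD data and every $\alpha\in(1,2]$,
\[
D_\alpha(\bar\rho\|\one)\le\frac n{\alpha-1}\log\frac{(1+\sqrt\kappa)^\alpha+(1-\sqrt\kappa)^\alpha}2 .
\]
In particular,
\begin{equation}\label{eq:main}
D_2(\bar\rho\|\one)\le n\log\bigl(1+\e^{-D\sigma^2}\bigr).
\end{equation}
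For all $n$ and $D$, equality holds in the setting of Proposition~\ref{prop:warm}.
\end{thm}

By strict convexity, $(1+\kappa)^n<1+(2^n-1)\kappa$ for $n\ge2$, so Eq.~\eqref{eq:main} strictly improves Eq.~\eqref{eq:old}. For example, take $n=50$ together with the values $\sigma=0.8$ and $D=14$ from the experiments of \cite{LYZW}. Eq.~\eqref{eq:old} allows about $37$ bits, whereas the true worst case is about $0.0093$ bits.

\paragraph{Sketch of Proof.}
Averaging over the data turns each layer into dephasing noise about the $Y$ and $Z$ axes. We follow a R\'enyi divergence whose order increases with time. The unitaries $W_d$ do not change it, and its time derivative is controlled by a nonlinear logarithmic Sobolev inequality. We deduce this inequality from the case $p=2$ by Jensen's inequality. Treating the two axes alike would lose sharpness, since the extremal state commutes with $Z$ but not with $Y$. We therefore use different tangent lines for the two axes. Their slopes differ, but $U3$ contains two $Z$ rotations, and the second one pays for the difference. Appendix~\ref{app:A} gives the details.

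\medskip
For smaller $\sigma$, the slopes differ too much during a short initial period in which the state is almost pure. The next theorem shows that this period has very little effect.

\begin{thm}\label{thm:all}
Let $\sigma>0$. For every encoding circuit and all $\sigma$-IGD data,
\begin{align}
D_2(\bar\rho\|\one)&\le n\log(1+1.025\,\kappa),\label{eq:a}\\
D_2(\bar\rho\|\one)&\le n\log(1+\kappa)+3n(1+D\sigma^2)^2\kappa^2.\label{eq:b}
\end{align}
\end{thm}

The proof is in Appendix~\ref{app:B}. Since $\log(1+1.025\kappa)\le1.025\log(1+\kappa)$, the circuit of Proposition~\ref{prop:warm} is always within $2.5\%$ of the worst case. We also obtain the limiting profile and a statement about finite samples.

\begin{coro}\label{coro}
(i) If $n\to\infty$ and $D\sigma^2-\ln n\to c\in\mathbb R$, the supremum of $D_2(\bar\rho\|\one)$ over encoding circuits and $\sigma$-IGD data converges to $\e^{-c}/\ln2$.

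(ii) Let $\bar\rho_M$ be the average of $\rho(\bm x)$ over $M$ independent $\sigma$-IGD samples. Fix $\epsilon\in(0,1)$ and a Hermitian $H$ with spectrum in $[-1,1]$. If $D\ge\sigma^{-2}\ln(9n/\epsilon^2)$, then $|\Tr[H(\bar\rho_M-\one)]|\le\epsilon$ with probability at least $1-2\e^{-M\epsilon^2/8}$.
\end{coro}

In \cite{LYZW}, the conclusion of (ii) requires $D\ge\sigma^{-2}\ln(2^{n+4}/\epsilon^2)$. The corollary is proved in Appendix~\ref{app:C}.

\section{Applications in Quantum Supervised Learning}

Consider $K$ equally likely classes of $\sigma$-IGD data, with average encoded states $\bar\rho_1,\dots,\bar\rho_K$. Given one copy of a fresh encoded sample, the best probability of naming its class is
\[
p_{\rm succ}=\max_{\{\Pi_k\}}\frac1K\sum_{k=1}^K\Tr[\Pi_k\bar\rho_k],
\]
where the maximum is over all POVMs.

\begin{prop}\label{prop:disc}
For every encoding circuit, $p_{\rm succ}\le 1/K+0.72\sqrt{n\kappa}$. Conversely, for all $n$, $D$ and $\sigma$, there are an encoding circuit and two classes with $p_{\rm succ}\ge1-\e^{-n\kappa/2}$.
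\end{prop}

Single-copy discrimination can thus survive until $D\sigma^2=\ln n+O(1)$, and no longer. The proof is in Appendix~\ref{app:C}.

\section{Discussion}

For $\sigma\ge0.3$, no choice of entangling layers keeps the average encoded state purer than the product circuit of Proposition~\ref{prop:warm}. The proofs use the data only through independence and the bounds $|\mathbb E\,\e^{ix_{j,d,k}}|\le\e^{-\sigma^2/2}$. The upper bounds therefore hold for non-Gaussian features with these properties too.

For $\sigma<0.3$, we have not proved Eq.~\eqref{eq:main} itself, only the near-optimal bounds of Theorem~\ref{thm:all}. We conjecture that it holds for all $\sigma$. This would follow if the restriction on $\xi$ could be removed from Lemma~\ref{lem:lsi}.

\appendix
\newpage
\begin{center}\textbf{\Large Supplementary Material}\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

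\section{Proof of Theorem \ref{thm:main}}\label{app:A}

\paragraph{Outline of Proof.}
\textbf{1) Reducing to a semigroup.} We rewrite the averaged circuit as a continuous noise process.
\textbf{2) Scalar estimates.} We prove two tangent-line inequalities.
\textbf{3) A logarithmic Sobolev inequality.} We combine them with Beigi's theorem.
\textbf{4) Comparing with the warm-up case.} Following Gross's method \cite{Gross}, we differentiate a norm with a moving exponent.

\medskip\noindent
\textbf{1) Reducing to a semigroup.}
For a Hermitian unitary $P$, let $L_P(A)=\frac12(A-PAP)$. Define
\[
\cL=\sum_{j=1}^n\bigl(L_{Y_j}+2L_{Z_j}\bigr).
\]

\begin{lem}\label{lem:red}
The state $\bar\rho$ is obtained from $|0\rangle\langle0|^{\otimes n}$ by running $\dot\rho_t=-\cL\rho_t$ for total time $D\sigma^2/2$, interrupted finitely often by mixtures of unitary channels. At time $\sigma^2/2$, just before $W_1$, the state is a product of qubit states with Bloch vectors of length at most $\e^{-\sigma^2/2}$.
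\end{lem}

\begin{proof}
By independence, each rotation can be averaged separately. In the eigenbasis of $P$, the averaged $R_P(x)$ multiplies the off-diagonal entries by $\mathbb E\,\e^{\mp ix}$, whose modulus is at most $\e^{-\sigma^2/2}$. It is therefore $\e^{-\sigma^2L_P/2}$ composed with a mixture of $P$ rotations, and these two maps commute. Splitting the $Y$ dephasing into two halves, we can write an averaged $U3$ gate as
\[
\mathcal M_3\circ\e^{-\frac{\sigma^2}4(L_Y+2L_Z)}\circ\mathcal M_2\circ\e^{-\frac{\sigma^2}4(L_Y+2L_Z)}\circ\mathcal M_1,
\]
where the $\mathcal M_i$ are mixtures of rotations. This proves the first claim. The second follows because $L_Y+2L_Z$ has eigenvalues $3,2,1$ on $X,Y,Z$.
\end{proof}

For $t>0$, the channel $\e^{-t\cL}$ applies every Pauli string with positive probability. Hence $\rho_t$ is positive definite.

\medskip\noindent
\textbf{2) Scalar estimates.}
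For $0<\theta\le\frac12$ and $y\ge0$, put $\gamma=1-2\theta$ and
\[
\phi(y)=y\tanh y-\ln\cosh y,\qquad g_\theta(y)=\frac12\Bigl(1-\frac{\cosh\gamma y}{\cosh y}\Bigr).
\]
The function $\phi$ increases from $0$ to $\ln2$. Let $\shc y=\sinh(y)/y$. Differentiation gives
\begin{align}
c_\theta(y)&\equiv\frac{g_\theta'(y)}{\phi'(y)}=\theta(1-\theta)\bigl[\shc(2(1-\theta)y)+\shc(2\theta y)\bigr],\label{eq:c}\\
m_\theta(y)&\equiv\frac{g_\theta'(y)}{g_{1/2}'(y)}=\frac{c_\theta(y)}{c_{1/2}(y)}=4\theta(1-\theta)\,\frac{\int_0^y\cosh(\gamma v)\cosh v\,dv}{\int_0^y\cosh v\,dv}.\label{eq:m}
\end{align}
Set $t_0=0.045=(0.3)^2/2$, and define $a_0=1.8972\ldots$ by $\tanh a_0=\e^{-t_0}$.

\begin{lem}\label{lem:scalar}
The functions $c_\theta$ and $m_\theta$ are positive and nondecreasing. For all $\xi,y\ge0$,
\begin{align}
g_\theta(y)&\ge g_\theta(\xi)+c_\theta(\xi)\bigl(\phi(y)-\phi(\xi)\bigr),\label{eq:T1}\\
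g_\theta(y)&\ge\ell_\xi\bigl(g_{1/2}(y)\bigr),\quad\text{where}\quad\ell_\xi(u)\equiv g_\theta(\xi)+m_\theta(\xi)\bigl(u-g_{1/2}(\xi)\bigr).\label{eq:T2}
\end{align}
If $(1-\theta)\xi\le a_0$, then $m_\theta(\xi)\le2m_\theta(0)$.
\end{lem}

Eq.~\eqref{eq:T1} is the convexity statement in \cite[Theorem 6]{PS}.

\begin{proof}
The function $\shc$ is increasing, hence so is $c_\theta$. The last fraction in Eq.~\eqref{eq:m} is a weighted average of the nondecreasing function $\cosh\gamma v$ over $[0,y]$. It is therefore nondecreasing in $y$, with limit $1$ at $y=0$. In each of Eqs.~\eqref{eq:T1} and \eqref{eq:T2}, the left side minus the right side is thus nonincreasing for $y\le\xi$, nondecreasing for $y\ge\xi$, and zero at $y=\xi$.

For the last claim, put $a=(1-\theta)\xi$ and $b=\theta\xi$, so that $b\le a\le a_0$. We need
\[
4\shc(a+b)-\shc(2a)-\shc(2b)\ge0 .
\]
Since $\shc'$ is nonnegative and increasing, the left side is nondecreasing in $b\in[0,a]$. At $b=0$ it equals $\shc(a)\,(4-\cosh a-a/\sinh a)$. The function $\cosh a+a/\sinh a$ is twice the weighted average above with $\gamma=1$, so it is nondecreasing. Finally, $\cosh a_0=(1-\e^{-0.09})^{-1/2}<3.409$ and $a_0/\sinh a_0<0.583$, and their sum is less than $4$.
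\end{proof}

\noindent
\textbf{3) A logarithmic Sobolev inequality.}
For a positive definite $n$-qubit state $\omega$, define
\[
\Phi(\omega)=n\ln2-S(\omega),\qquad
\cE_\theta(\omega,P)=\Tr[\omega^\theta L_P(\omega^{1-\theta})],\qquad
\cE_\theta(\omega)=\Tr[\omega^\theta\cL(\omega^{1-\theta})].
\]
Write $\omega=\sum_i\omega_i|i\rangle\langle i|$. Let $\mu_P$ be the measure that, for each ordered pair $(i,l)$, puts mass $\frac12(\omega_i+\omega_l)|\langle i|P|l\rangle|^2$ at $y=\frac12|\ln(\omega_i/\omega_l)|$. This is a symmetrized form of the Nussbaum--Szko{\l}a construction \cite{NS}. It is a probability measure because $P$ is unitary. Expanding in the eigenbasis and symmetrizing in $(i,l)$ gives, for real $z$,
\begin{equation}\label{eq:NS}
\Tr[\omega^zP\omega^{1-z}P]=\int\frac{\cosh((1-2z)y)}{\cosh y}\,d\mu_P(y),\qquad
\cE_\theta(\omega,P)=\int g_\theta\,d\mu_P\ge0 .
\end{equation}

We use the following result \cite[Theorem 2]{Beigi}, rewritten in our parametrization.

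\medskip\noindent
\emph{Beigi's inequality. Let $\mathcal K$ be the linear map that multiplies each Pauli string by its number of non-identity factors. If $\Phi(\omega)=n\phi(y)$, then $\Tr[\omega^{1/2}\mathcal K(\omega^{1/2})]\ge n\,g_{1/2}(y)$.}

\medskip
Define
\[
T_{\theta,\xi}(\omega)=n\,g_\theta(\xi)+c_\theta(\xi)\bigl(\Phi(\omega)-n\phi(\xi)\bigr).
\]

\begin{lem}\label{lem:lsi}
Let $0<\theta\le\frac12$ and $\xi\ge0$. Define $y$ by $\Phi(\omega)=n\phi(y)$, and let $u=g_{1/2}(y)\in[0,\frac12]$. Then $n\ell_\xi(u)\ge T_{\theta,\xi}(\omega)$. If $(1-\theta)\xi\le a_0$, then
\[
\cE_\theta(\omega)\ge n\ell_\xi(u)\ge T_{\theta,\xi}(\omega).
\]
\end{lem}

\begin{proof}
The first claim is Eq.~\eqref{eq:T1} at $\theta=\frac12$, multiplied by $m_\theta(\xi)=c_\theta(\xi)/c_{1/2}(\xi)$.

For the second, integrate Eq.~\eqref{eq:T2} against $\mu_{Y_j}$ with tangent point $\xi$, and against $\mu_{Z_j}$ with tangent point $0$. The latter case is the quantum Stroock--Varopoulos inequality \cite[Lemma 5]{King14}. With Lemma~\ref{lem:scalar}, we obtain
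\begin{align*}
\cE_\theta(\omega,Y_j)&\ge\ell_\xi\bigl(\cE_{1/2}(\omega,Y_j)\bigr),\\
2\,\cE_\theta(\omega,Z_j)&\ge2m_\theta(0)\,\cE_{1/2}(\omega,Z_j)\ge m_\theta(\xi)\,\cE_{1/2}(\omega,Z_j).
\end{align*}
Since $\ell_\xi$ is affine with slope $m_\theta(\xi)>0$, summing over $j$ gives
\[
\cE_\theta(\omega)\ge n\,\ell_\xi\Bigl(\frac1n\sum_j\bigl[\cE_{1/2}(\omega,Y_j)+\cE_{1/2}(\omega,Z_j)\bigr]\Bigr).
\]
The map $L_Y+L_Z$ has eigenvalues $0,2,1,1$ on $I,X,Y,Z$. Hence $\sum_j(L_{Y_j}+L_{Z_j})\ge\mathcal K$ for the Hilbert--Schmidt inner product. By Beigi's inequality, the argument of $\ell_\xi$ is at least $u$.
\end{proof}

The lemma is sharp. For $\omega\propto(\e^{\xi Z})^{\otimes n}$ we have $\mu_{Y_j}=\delta_\xi$ and $\mu_{Z_j}=\delta_0$, and
\begin{equation}\label{eq:prod}
\cE_\theta(\omega)=n\,g_\theta(\xi),\qquad\Phi(\omega)=n\phi(\xi).
\end{equation}

\noindent
\textbf{4) Comparing with the warm-up case.}
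With $p=1/(1-\theta)$, let
\[
\Lambda_\theta(\rho)=\theta\ln2\cdot D_p(\rho\|\one)=(1-\theta)\ln\Tr\rho^p+\theta n\ln2 .
\]
This quantity lies in $[0,\theta n\ln2]$. It does not increase under mixtures of unitary channels, by the triangle inequality for the Schatten $p$-norm. For $\rho>0$ and $\omega=\rho^p/\Tr\rho^p$, direct differentiation gives
\begin{equation}\label{eq:der}
\partial_\theta\Lambda_\theta(\rho)=\Phi(\omega),\qquad
\frac d{dt}\Lambda_\theta(\e^{-t\cL}\rho)\Big|_{t=0}=-\cE_\theta(\omega).
\end{equation}

Fix $\alpha\in(1,2]$ and $\tau>0$. For $0<s\le\tau$, define $a,b,\xi,\theta$ by
\[
\tanh a(s)=\e^{-s},\qquad\tanh b(s)=\e^{s-\tau}\tanh\bigl((\alpha-1)a(\tau)\bigr),\qquad\xi=a+b,\qquad\theta=\frac b\xi .
\]
Then $b(s)\le b(\tau)\le a(\tau)\le a(s)$, so $0<\theta\le\frac12$. Also $(1-\theta)\xi=a$, $\theta(0+)=0$ and $\theta(\tau)=1-1/\alpha$. From $a'=-\frac12\sinh2a$, $b'=\frac12\sinh2b$ and Eq.~\eqref{eq:c}, we get
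\[
\theta'=\frac{a\sinh2b+b\sinh2a}{2\xi^2}=c_\theta(\xi).
\]
Since $\pi_s^p\propto(\e^{\xi Z})^{\otimes n}$ and $\frac d{ds}\pi_s=-\cL\pi_s$, Eqs.~\eqref{eq:prod} and \eqref{eq:der} give
\[
\frac d{ds}\Lambda_{\theta(s)}(\pi_s)=n\bigl[c_\theta(\xi)\phi(\xi)-g_\theta(\xi)\bigr].
\]
For an increasing, continuously differentiable function $t:(0,\tau]\to(0,D\sigma^2/2]$, set
\[
\Delta(s)=\Lambda_{\theta(s)}(\rho_{t(s)})-\Lambda_{\theta(s)}(\pi_s).
\]
Then $\Delta(0+)=0$, and $\Delta$ cannot increase at the interruptions of Lemma~\ref{lem:red}. Between them,
\begin{equation}\label{eq:Delta}
\Delta'(s)=T_{\theta,\xi}(\omega)-t'(s)\,\cE_\theta(\omega),\qquad\omega=\rho_{t(s)}^p/\Tr\rho_{t(s)}^p .
\end{equation}

Now let $\sigma\ge0.3$, and take $\tau=D\sigma^2/2$ and $t(s)=s$. For a qubit, $\Tr\rho^p$ increases with the length of the Bloch vector. Lemma~\ref{lem:red} therefore gives $\Delta\le0$ at $s=\sigma^2/2$, just before $W_1$. For $s\ge\sigma^2/2\ge t_0$ we have $a(s)\le a_0$, so $\Delta'\le0$ by Lemma~\ref{lem:lsi}. Hence $\Delta(\tau)\le0$, that is, $D_\alpha(\bar\rho\|\one)\le D_\alpha(\pi_\tau\|\one)$. Since $\e^{-\tau}=\sqrt\kappa$, this is the stated bound. Equality is attained by Proposition~\ref{prop:warm}. \qed

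\section{Proof of Theorem \ref{thm:all}}\label{app:B}

We keep the notation of Appendix~\ref{app:A} and take $\alpha=2$.

\medskip\noindent
\textbf{1) The uniform bound.}
Beyond the range of Lemma~\ref{lem:lsi}, its inequality holds up to a controlled factor.

\begin{lem}\label{lem:slow}
For all $0<\theta\le\frac12$ and $\xi>0$, we have $\max\{1,(1-\theta)\xi/a_0\}\,\cE_\theta(\omega)\ge T_{\theta,\xi}(\omega)$.
\end{lem}

\begin{proof}
Fix $\theta$. By Lemma~\ref{lem:lsi}, we may assume $\xi>\xi_0\equiv a_0/(1-\theta)$. Put $\lambda=\xi/\xi_0$.

The line $\ell_\xi$ vanishes at $u_\xi=g_{1/2}(\xi)-g_\theta(\xi)/m_\theta(\xi)$. The derivative of $u_\xi$ in $\xi$ is $g_\theta m_\theta'/m_\theta^2\ge0$, so $\ell_{\xi_0}(u_\xi)\ge0$. Next, with $a=(1-\theta)\xi$ and $b=\theta\xi$,
\[
\ell_\xi(\tfrac12)=\frac12\Bigl(1-\gamma\,\frac{\sinh\gamma\xi}{\sinh\xi}\Bigr)=\frac{\theta\tanh a+(1-\theta)\tanh b}{\tanh a+\tanh b}.
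\]
In the last fraction, the numerator divided by $\xi$ decreases in $\xi$, and the denominator increases. Thus $\ell_\xi(\frac12)\le\lambda\ell_{\xi_0}(\frac12)$.

The affine inequality $\ell_\xi\le\lambda\ell_{\xi_0}$ holds at $u_\xi$ and at $\frac12$, and therefore between them. To the left of $u_\xi$ we have $\ell_\xi\le0$. Hence $\ell_\xi(u)\le\lambda\max\{\ell_{\xi_0}(u),0\}$ for all $u\le\frac12$. For the value of $u$ in Lemma~\ref{lem:lsi}, that lemma and $\cE_\theta\ge0$ give $T_{\theta,\xi}(\omega)\le n\ell_\xi(u)\le\lambda\cE_\theta(\omega)$.
\end{proof}

Take $t(s)=\int_0^s\max\{1,a(v)/a_0\}\,dv$, and choose $\tau$ with $t(\tau)=D\sigma^2/2$. Eq.~\eqref{eq:Delta} and Lemma~\ref{lem:slow} give $\Delta(\tau)\le\Delta(0+)=0$. Thus $D_2(\bar\rho\|\one)\le n\log(1+\e^{-2\tau})$.

It remains to estimate $\tau$. The inverse of $a(s)$ is $s(a)=2\artanh(\e^{-2a})$. By convexity of $\artanh$ on $[0,1)$, we have $s(a)\le t_0\,\e^{-2(a-a_0)}$ for $a\ge a_0$. Therefore
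\[
t(\tau)-\tau\le\frac1{a_0}\int_0^{t_0}(a(s)-a_0)\,ds=\frac1{a_0}\int_{a_0}^\infty s(a)\,da\le\frac{t_0}{2a_0}.
\]
It follows that $\e^{-2\tau}\le\e^{t_0/a_0}\kappa<1.025\,\kappa$, which proves Eq.~\eqref{eq:a}.

\medskip\noindent
\textbf{2) An inequality for orders close to one.}
At large depth, $\theta$ is small throughout the initial period. To exploit this, we use two further results.
\begin{itemize}
\item Lieb's concavity theorem \cite{Lieb}: $\Tr[\omega^\theta P\omega^{1-\theta}P]$ is concave in $\omega$. Hence $\cE_\theta(\omega,P)$ is convex in $\omega$.
\item Frenkel's formula \cite{Frenkel}: with $A_\pm$ denoting the positive and negative parts of a Hermitian matrix $A$, any two states satisfy
\[
S(\rho\|\rho')=\int_{-\infty}^\infty\frac{\Tr\bigl((1-v)\rho+v\rho'\bigr)_-}{|v|(v-1)^2}\,dv .
\]
\end{itemize}
Let $h$ be the binary entropy in nats, and put
\[
\chi(\omega,P)=S\Bigl(\frac{\omega+P\omega P}2\Bigr)-S(\omega),\qquad
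\eta=c_\theta(\xi)\,h(\theta)+\tfrac14\theta^2\ln^2(2/\theta).
\]

\begin{lem}\label{lem:site}
For $0<\theta\le\frac12$, $\xi\ge0$, a positive definite state $\omega$ and a Hermitian unitary $P$,
\[
\cE_\theta(\omega,P)\ge g_\theta(\xi)+c_\theta(\xi)\bigl(\chi(\omega,P)-\phi(\xi)\bigr)-\eta .
\]
\end{lem}

\begin{proof}
Since $-2y^2\le\partial_\theta^2g_\theta(y)\le0$, Taylor's theorem at $\theta=0$ gives
\begin{equation}\label{eq:taylor}
\theta y\tanh y-\theta^2y^2\le g_\theta(y)\le\theta y\tanh y .
\end{equation}

We first build a commuting model of the pair $(\omega,P\omega P)$, in the spirit of \cite{Hein}. Let $A=\frac12(\omega+P\omega P)$ and $B=\omega-A$. The function $v\mapsto\Tr(B-vA)_+$ is convex. Since $A\pm B>0$ and $\Tr B=0$, there is $v_0<1$ such that it equals $-v$ for $v\le-v_0$ and $0$ for $v\ge v_0$. It therefore equals $\mathbb E(r-v)_+$ for a random variable $r\in[-v_0,v_0]$ of mean zero. It follows that $\Tr(uA+vB)_\pm=\mathbb E(u+vr)_\pm$ for all real $u,v$. Conjugation by $P$ fixes $A$ and negates $B$, so $r$ is symmetric.

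Write $|r|=\tanh\upsilon$. Frenkel's formula and its classical special case give
\begin{align*}
\chi(\omega,P)=S(A+B\|A)&=\mathbb E[(1+r)\ln(1+r)]=\mathbb E\,\phi(\upsilon),\\
S(\omega\|P\omega P)&=\mathbb E\Bigl[(1+r)\ln\frac{1+r}{1-r}\Bigr]=2\,\mathbb E[\upsilon\tanh\upsilon].
\end{align*}
Differentiating Eq.~\eqref{eq:NS} at $z=0$ shows that $S(\omega\|P\omega P)$ also equals $2\int y\tanh y\,d\mu_P$. Using both sides of Eq.~\eqref{eq:taylor}, and then Eq.~\eqref{eq:T1}, we obtain
\begin{equation}\label{eq:pre}
\cE_\theta(\omega,P)+\theta^2\!\int y^2d\mu_P\ge\theta\,\mathbb E[\upsilon\tanh\upsilon]\ge\mathbb E\,g_\theta(\upsilon)\ge g_\theta(\xi)+c_\theta(\xi)\bigl(\chi(\omega,P)-\phi(\xi)\bigr).
\end{equation}

To control the second moment, apply Eq.~\eqref{eq:pre} to $\tilde\omega=(1-\theta)\omega+\theta P\omega P$, with measure $\tilde\mu_P$. Convexity gives $\cE_\theta(\tilde\omega,P)\le\cE_\theta(\omega,P)$. The bound $S(\tilde\omega)\le S(\omega)+h(\theta)$ gives $\chi(\tilde\omega,P)\ge\chi(\omega,P)-h(\theta)$. Moreover $P\tilde\omega P\ge\theta\tilde\omega$, so $P\tilde\omega^{-1}P\le\tilde\omega^{-1}/\theta$. By Eq.~\eqref{eq:NS} with $z=2$,
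\[
\int\cosh2y\,d\tilde\mu_P\le\int\frac{\cosh3y}{\cosh y}\,d\tilde\mu_P=\Tr[\tilde\omega^2P\tilde\omega^{-1}P]\le\frac1\theta .
\]
Since $\cosh2y$ is convex in $y^2$, Jensen's inequality yields $\int y^2d\tilde\mu_P\le\frac14\ln^2(2/\theta)$. These three estimates prove the lemma.
\end{proof}

\begin{lem}\label{lem:near}
For $0<\theta\le\frac12$ and $\xi\ge0$, we have $\cE_\theta(\omega)\ge T_{\theta,\xi}(\omega)-n\eta$.
\end{lem}

\begin{proof}
We prove the bound for the smaller quantity $\sum_j[\cE_\theta(\omega,Y_j)+\cE_\theta(\omega,Z_j)]$ by induction on $n$. The case $n=0$ is trivial.

As in King's work on unital channels \cite{King02}, we use an axis along which one qubit is unbiased. Choose $P=\cos\beta\,Y_1+\sin\beta\,Z_1$ with $\Tr[\omega P]=0$, and let $P'=-\sin\beta\,Y_1+\cos\beta\,Z_1$. Then $L_{Y_1}+L_{Z_1}=L_P+L_{P'}$, so the first qubit contributes at least $\cE_\theta(\omega,P)$.

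Let $\Pi_\pm$ be the eigenprojections of $P$ on that qubit. Both outcomes have probability $\frac12$, so
\[
A\equiv\tfrac12(\omega+P\omega P)=\tfrac12(\Pi_+\otimes\omega_++\Pi_-\otimes\omega_-)
\]
for positive definite states $\omega_\pm$ on $n-1$ qubits. Hence
\[
\Phi(\omega)=\chi(\omega,P)+\tfrac12\bigl[\Phi(\omega_+)+\Phi(\omega_-)\bigr].
\]
A Pauli matrix $Q$ on another qubit commutes with $P$, so convexity gives
\[
\cE_\theta(\omega,Q)\ge\cE_\theta(A,Q)=\tfrac12\bigl[\cE_\theta(\omega_+,Q)+\cE_\theta(\omega_-,Q)\bigr].
\]
Adding Lemma~\ref{lem:site} to the average of the induction hypotheses for $\omega_\pm$ completes the step.
\end{proof}

\noindent
\textbf{3) The asymptotically sharp bound.}
Take $\tau=D\sigma^2/2$ and $t(s)=s$, so that $\tanh b(s)=\kappa\,\e^s$. For $s\ge t_0$, Lemma~\ref{lem:lsi} gives $\Delta'\le0$. For $s\le\min\{t_0,\tau\}$, Lemma~\ref{lem:near} and $\theta'=c_\theta(\xi)$ give
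\[
\Delta'\le n\bigl[\theta'h(\theta)+\tfrac14\theta^2\ln^2(2/\theta)\bigr].
\]
On this interval, $\theta\le\kappa$. This is clear if $\kappa\ge\frac12$. Otherwise $\tanh b\le1.05\kappa<0.53$, so $b\le\tanh b/(1-\tanh^2b)\le1.5\kappa$, while $\xi\ge a_0>1.5$.

Put $\Gamma=\ln(\e/\kappa)=1+D\sigma^2$. The function $v\ln(\e/v)$ increases on $(0,1]$ and dominates $h(v)$. Integration therefore gives
\[
\frac{\Delta(\tau)}n\le\int_0^\kappa v\ln\frac\e v\,dv+\frac{t_0}4\kappa^2\Gamma^2=\kappa^2\Bigl(\frac\Gamma2+\frac14+\frac{t_0\Gamma^2}4\Bigr)\le\kappa^2\Gamma^2 .
\]
Since $\Delta(\tau)=\frac{\ln2}2\bigl[D_2(\bar\rho\|\one)-n\log(1+\kappa)\bigr]$ and $2/\ln2<3$, Eq.~\eqref{eq:b} follows. \qed

\section{Proofs of Corollary \ref{coro} and Proposition \ref{prop:disc}}\label{app:C}

Pinsker's inequality, the bound $S(\bar\rho\|\one)\le\ln2\cdot D_2(\bar\rho\|\one)$ and Eq.~\eqref{eq:a} give
\begin{equation}\label{eq:tr}
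\|\bar\rho-\one\|_1\le\sqrt{2.05\,n\kappa}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{coro}]
(i) Here $n\kappa\to\e^{-c}$ and $n(1+D\sigma^2)^2\kappa^2\to0$. The lower bound of Proposition~\ref{prop:warm} and the upper bound of Eq.~\eqref{eq:b} both tend to $\e^{-c}/\ln2$.

(ii) By Eq.~\eqref{eq:tr} and the assumption on $D$, we have $|\Tr[H(\bar\rho-\one)]|\le\epsilon/2$. As in \cite{LYZW}, Hoeffding's inequality gives $|\Tr[H(\bar\rho_M-\bar\rho)]|\le\epsilon/2$ with probability at least $1-2\e^{-M\epsilon^2/8}$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:disc}]
We have $\Tr[\Pi_k\bar\rho_k]\le\Tr[\Pi_k\one]+\frac12\|\bar\rho_k-\one\|_1$. Averaging over $k$ and using Eq.~\eqref{eq:tr} gives the upper bound.

For the converse, take the circuit and data of Proposition~\ref{prop:warm} as the first class. For the second class, change the mean of every $x_{j,1,2}$ to $\pi$. The two average states are $((I\pm\sqrt\kappa Z)/2)^{\otimes n}$. Measure every $Z_j$ and take a majority vote. By Hoeffding's inequality, the error probability is at most $\e^{-n\kappa/2}$.
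\end{proof}

\end{document}
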